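# THE MAXIMUM LIKELIHOOD ESTIMATOR AGAINST THE MINIMAX BENCHMARK IN EXPONENTIAL FAMILIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximum risk of the maximum likelihood estimator (mle) is compared with the minimax risk for estimating the mean of a regular natural exponential family from $n$ observations under quadratic loss. For a one-parameter family with its mean constrained to any interval, the ratio is at most 4. The constrained binomial shows that this constant is best possible for every $n$. For unconstrained families of dimension at most $d$, the largest ratio tends to one when $d/n\to0$, and it stays bounded if and only if $d=O(n\log 2n)$. For fixed $n$, it grows exactly at the rate $\log d$.

*AMS subject classifications:* 62C20, 62F10, 62F30, 62H12.

*Keywords and phrases:* minimax risk, maximum likelihood, constrained parameter space, exponential family, conjugate prior, Hellinger affinity.

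## 1. INTRODUCTION

Minimax estimators are rarely available in closed form, and their main use is to measure simpler procedures. Marchand and MacGibbon [17] carried out such a comparison for a binomial proportion known to lie in $[a,b]$. The mle is usually inadmissible in that problem, and they asked how serious this defect is. As one way of answering, they computed the ratio of its maximum risk to the minimax risk for a range of triplets $(n,a,b)$.

We ask how large this ratio can be in any exponential family. With one parameter we find its exact supremum over all families and all intervals. With several parameters and no constraint, we find the dimensions and sample sizes for which it stays bounded.

For a bounded normal mean, the best linear rule is within a factor 1.25 of minimax (Donoho, Liu and MacGibbon [10]). Work on the constrained mle has mostly concerned admissibility and dominance, as in Charras and van Eeden [6] and Perron [18]. For a single linear functional, Donoho and Liu [9], Juditsky and Nemirovski [14], and Polyanskiy and Wu [19] showed that two-point bounds give the minimax risk up to constants, under convexity assumptions. The last two papers cover exponential families. Their estimators are built for the purpose, from tests or by convex optimization.

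For a vector parameter, the local minimax theorem of Hájek [12] concerns a fixed family as $n\to\infty$. Li, Yi and Neykov [16] found minimax rates for products of one-parameter families, with constants depending on the family and on a bound for the natural parameters. Under general convex constraints, the mle can be far from minimax even for normal data (Chatterjee [7]; Aolaritei, Jordan, Pathak and Ulichney [1]). We know of no earlier determination of the worst case over all exponential families, with or without a constraint.

We now fix the setting. Let $\mu$ be a measure on $\mathbb R^d$ that is not concentrated on an affine hyperplane, and put $\kappa(\lambda)=\log\int e^{\lambda\cdot x}\mu(dx)$. The family with densities $e^{\lambda\cdot x-\kappa(\lambda)}$ is *regular* if $\Lambda=\{\kappa<\infty\}$ is nonempty and open. All families below are regular. The mean $\theta=\nabla\kappa(\lambda)$ then ranges over the interior $\mathcal M$ of the convex hull of the support of $\mu$ (Brown [4]). We write $P_\theta$ for the member with mean $\theta$, and $V(\theta)$ for its covariance matrix.

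For a sample $X_1,\dots,X_n$ and a set $\Theta\subset\mathcal M$, let
$$R(\theta,\delta)=E_\theta|\delta-\theta|^2,\qquad \rho_n(\Theta)=\inf_\delta\sup_{\theta\in\Theta}R(\theta,\delta).$$
We allow the mle to take values in the closure of $\Theta$. If $\Theta$ is an interval with end points $a<b$, then $\delta_{mle}=\min(\max(\bar X,a),b)$. If $\Theta=\mathcal M$, then $\delta_{mle}=\bar X$, and its maximum risk is $M/n$, where $M=\sup_\theta\operatorname{tr}V(\theta)$.

Let $Q(d,n)$ be the smallest constant such that
$$M/n\le Q(d,n)\,\rho_n(\mathcal M)$$
for every family of dimension at most $d$. Clearly $Q\ge1$. Put $L=d/(n\log 2n)$. Besides the factor 4 for intervals, we prove that
$$Q(d,n)\le\min\Big\{e^{2\sqrt{(d+1)/n}},\ C\log(2+d/n),\ C(1+L)\Big\},\tag{1.1}$$
$$Q(d,n)\ge c\,\frac{\log d}{\log 2n},\qquad\text{and}\qquad Q(d,n)\ge c\,\frac{\log L}{\log\log L}\ \text{ if }L\ge16.\tag{1.2}$$
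Here and below, $c$ and $C$ are positive absolute constants that may change from line to line.

Three standard facts are used repeatedly.

**(i)** We may *centre* a family at any $\theta_0$, by translating $X$ so that $\theta_0=0$ and taking $\mu=P_0$. Then $\kappa\ge\kappa(0)=0$.

**(ii)** Kullback–Leibler divergence satisfies
$$KL(P^*\|P)\ge E^*f-\log Ee^f.\tag{1.3}$$
We write $K(t,\theta)=KL(P_t\|P_\theta)$. In a centred family, $K(t,0)=\kappa^*(t)$, where $\kappa^*(t)=\sup_\lambda\{\lambda\cdot t-\kappa(\lambda)\}$.

**(iii)** Let $\Pi$ be the orthogonal projection on a subspace $S$. Restricting $\lambda$ to $\lambda_0+S$, with $\lambda_0\in\Lambda$, gives a regular *subfamily* with sufficient statistic $\Pi X$. Its minimax risk, for its own mean $\Pi\theta$, is at most $\rho_n(\mathcal M)$.

Section 2 treats one parameter. Section 3 proves (1.1), and Section 4 proves (1.2). Section 5 draws the conclusions and says what remains open. The more technical proofs are collected in Section 6.

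## 2. ONE PARAMETER CONSTRAINED TO AN INTERVAL

### *2.1 Two-Point Priors*

Let $d=1$, and let $A(\theta_1,\theta_2)=\int\sqrt{dP_{\theta_1}dP_{\theta_2}}$. For an interval $\Theta\subset\mathcal M$, define
$$H=\sup_{\theta_1,\theta_2\in\Theta}(\theta_2-\theta_1)^2A(\theta_1,\theta_2)^{2n}.$$
Following Le Cam [15], integrate $|\theta_2-\theta_1|\le|\delta-\theta_1|+|\delta-\theta_2|$ against the geometric mean of the two sample densities. The Cauchy–Schwarz inequality gives
$$\tfrac12\{R(\theta_1,\delta)+R(\theta_2,\delta)\}\ge\tfrac14(\theta_2-\theta_1)^2A(\theta_1,\theta_2)^{2n}.\tag{2.1}$$
Hence $H\le4\rho_n(\Theta)$. Also, Jensen's inequality under $P_t$ gives
$$A(\theta_1,\theta_2)^2\ge\exp\{-K(t,\theta_1)-K(t,\theta_2)\}\qquad(t\in\mathcal M).\tag{2.2}$$

### *2.2 The Factor Four*

The same quantity $H$ bounds the risk of the mle from above.

**THEOREM 2.1.** For every regular one-parameter family, every interval $\Theta\subset\mathcal M$ and every $n$,
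$$\rho_n(\Theta)\le\sup_{\theta\in\Theta}R(\theta,\delta_{mle})\le H\le4\rho_n(\Theta).$$

**Proof.** Only the middle inequality remains to be shown. The sufficient statistic $\bar X$ itself follows a regular family, with affinity $A^n$, so we may take $n=1$. We may also take $\Theta=[a,b]$ compact. The general case follows by exhausting $\Theta$ with compact intervals and applying Fatou's lemma.

Write $T=\min(\max(X,a),b)$ and $F(\theta)=E_\theta(T-\theta)^2$. We first show that $F(a)\le H$. Centre the family at $a=0$. Let $P^*$ have density $T^2/F(0)$ with respect to $P_0$, and put $t=E^*T\in(0,b]$. Let $\lambda>0$ be the natural parameter of $P_t$. Since $X\ge T$ under $P^*$, (1.3) and Jensen's inequality give
$$K(t,0)=\lambda t-\kappa(\lambda)\le KL(P^*\|P_0)=E^*\log\frac{T^2}{F(0)}\le\log\frac{t^2}{F(0)}.$$
By (2.2), $F(0)\le t^2e^{-K(t,0)}\le t^2A(0,t)^2\le H$. Similarly, $F(b)\le H$.

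The case in which $F$ attains its maximum inside $(a,b)$ needs a different argument, which is given in Section 6.1. ∎

**REMARK 2.2.** The constant is sharp for every $n$. Take a binomial proportion in $[0,b]$ with $b\le1/n$. The mle has risk $b^2(1-b)^n$ at $b$, while the constant rule $b/2$ has maximum risk $b^2/4$. The ratio therefore tends to 4 as $b\to0$. It equals 4 for $n=1$ and $\Theta=[0,1]$, where the minimax risk is $1/16$ (Hodges and Lehmann [13]). Including the points 0 and 1 changes nothing, because binomial risks are continuous.

Thus the supremum over all $(n,a,b)$ of the quadratic loss ratio studied in [17] is exactly 4.

**COROLLARY 2.3.** Suppose independent samples are drawn from finitely many regular one-parameter families, with each mean constrained to its own interval. Under any positively weighted sum of squared errors, the maximum risk of the mle is at most four times the minimax risk.

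**Proof.** Maximum risks of the mle add over the coordinates, and so do Bayes risks under product priors. Apply Theorem 2.1, and use (2.1) for a product of two-point priors. ∎

## 3. SEVERAL PARAMETERS: UPPER BOUNDS FOR THE RATIO

From now on $\Theta=\mathcal M$, and we write $\rho_n=\rho_n(\mathcal M)$. The coordinates may be dependent. The difficulty is that $\operatorname{tr}V$ may be large at one point and small over the bulk of a natural prior centred there.

### *3.1 Conjugate Priors*

We use Theorems 1 and 2 of Diaconis and Ylvisaker [8]. For a regular family, $m>0$ and $\xi\in\mathcal M$, the function $\exp\{m(\lambda\cdot\xi-\kappa(\lambda))\}$ is integrable over $\Lambda$, and the prior proportional to it satisfies $E\theta=\xi$. The posterior mean is therefore $(m\xi+n\bar X)/(m+n)$.

The choice of $\xi$ below follows the idea of the functional Santaló point [2]. The bound on $EU$ is a standard property of log-concave densities (see [3]).

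**LEMMA 3.1.** If $\Pi$ is an orthogonal projection of rank $k$ and $\theta_0\in\mathcal M$, then
$$\operatorname{tr}(\Pi V(\theta_0))/n\le e^{2\sqrt{(k+1)/n}}\rho_n.$$

**Proof.** By (i) and (iii), we may assume that $k=d$ and that the family is centred at $\theta_0=0$. Fix $m>0$, and let $\Psi(\xi)=\int_\Lambda e^{m(\lambda\cdot\xi-\kappa(\lambda))}d\lambda$.

If $\xi\notin\mathcal M$, some $u\ne0$ satisfies $u\cdot(x-\xi)\le0$ on the support. The integrand is then nondecreasing in the direction $u$, so $\Psi(\xi)=\infty$. Moreover, $\Psi$ is lower semicontinuous, and it tends to infinity with $|\xi|$ because $0$ is interior to $\Lambda$. It therefore has a minimizer $\xi\in\mathcal M$. Its gradient vanishes there, so the corresponding prior has $E\lambda=0$.

Put $U(\lambda)=m(\kappa(\lambda)-\lambda\cdot\xi)$. Since $U$ is convex and $U(0)=0$, we have $tU(\lambda/t)\le U(\lambda)$ for $t\ge1$. Hence $t^k\int e^{-tU}\ge\int e^{-U}$. Differentiating at $t=1$ gives $EU\le k$, that is, $E\kappa\le k/m$.

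By Jensen's inequality, the marginal density of $X_1$ with respect to $P_0$ satisfies $Ee^{\lambda\cdot x-\kappa(\lambda)}\ge e^{-k/m}$. With $v=E|\theta-\xi|^2$ and $w=E\operatorname{tr}V(\theta)$, it follows that
$$v+w=E|X_1-\xi|^2\ge e^{-k/m}\operatorname{tr}V(0).$$

The Bayes risk is $(m^2v+nw)/(m+n)^2$, so we may assume that $v$ and $w$ are finite. Compute $E(\theta-\xi)\cdot(X_1-\xi)$ by conditioning first on $\theta$ and then on $X_1$. This gives $v=(v+w)/(m+1)$. Consequently
$$\rho_n\ge\frac{m(v+w)}{(m+1)(m+n)}\ge\frac{\operatorname{tr}V(0)}{n}\exp\Big\{-\frac{k+1}{m}-\frac mn\Big\}.$$
Take $m=\sqrt{n(k+1)}$. ∎

### *3.2 Priors Built from Partial Information*

Lemma 3.1 is weak when $d$ is much larger than $n$. We then build priors from the sampling distribution itself. Let $\mathbf X=(X_1,\dots,X_n)$ be a sample from $P_0$ in a centred family, and let $I$ denote mutual information. Define
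$$G(r)=\sup\big\{E\,|E[\bar X\mid U]|^2:\ I(\mathbf X;U)\le r\big\},$$
where $U$ ranges over random vectors jointly distributed with $\mathbf X$.

Thus $E|\bar X|^2-G(r)$ is Shannon's distortion-rate function of $\bar X$. Bounding a Bayes risk through mutual information is classical (see Yang and Barron [20]). The additional step here is that halving a conditional mean at least halves its information cost, whatever the family.

**LEMMA 3.2.** For every $r>0$, $G(r)-G(r/2)\le4\rho_n$. Also, $G(2d)\ge\frac34E|\bar X|^2$.

**Proof.** Let $I(\mathbf X;U)\le r$, and put $Y=E[\bar X\mid U]$. Since $Y$ lies in the closure of $\mathcal M$, the point $\theta=Y/2$ lies in $\mathcal M$. Use its law as a prior. Given $(\mathbf X,U)$, draw a new sample $\mathbf X'$ of size $n$ from $P_\theta$.

By (1.3), $n\kappa^*(Y)$ is at most the divergence of the conditional law of $\mathbf X$ given $U$ from $P_0^{\otimes n}$. Since $\kappa^*$ is convex and $\kappa^*(0)=0$,
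$$I(\mathbf X;\mathbf X')\le I(U;\mathbf X')\le nE\kappa^*(Y/2)\le\tfrac n2E\kappa^*(Y)\le r/2.$$
Also, $E[Y\mid\mathbf X']=E[\bar X\mid\mathbf X']$. The Bayes risk is therefore
$$\tfrac14\big(E|Y|^2-E|E[\bar X\mid\mathbf X']|^2\big)\ge\tfrac14\big(E|Y|^2-G(r/2)\big).$$
Taking the supremum over $U$ proves the first claim.

For the second claim, obtain $U$ by adding independent $N(0,vI)$ noise to $\bar X$, with $v=E|\bar X|^2/(4d)$. Then $I(\mathbf X;U)\le E|\bar X|^2/(2v)=2d$, and $E|\bar X-U|^2=E|\bar X|^2/4$. ∎

### *3.3 The Three Bounds*

Lemma 3.1 accounts for the $n$ largest eigenvalues of $V$. The next lemma, proved in Section 6.2, deals with the others.

**LEMMA 3.3.** Suppose that a centred family has dimension at most $d$ and that $\Lambda$ is the whole space. Suppose also that $\operatorname{tr}V\le M<\infty$ everywhere, and that
$$\operatorname{tr}V(0)\ge M/2,\qquad \operatorname{tr}\{V(0)^2\}\le M^2/n,\qquad E_0|X|^4\le4M^2.\tag{3.1}$$
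Then:

**(a)** $G(r)\le6(M/n)\sqrt{r/n}$ for every $r>0$;

**(b)** $M/n\le C(1+L)\rho_n$ whenever $n\ge n_0$, where $n_0$ is an absolute constant.

**THEOREM 3.4.** The three upper bounds in (1.1) hold for all $d$ and $n$.

**Proof.** The first bound is Lemma 3.1 with $k=d$. It also shows that $\rho_n=\infty$ if $M=\infty$. For the other two, we may therefore assume that $50n\rho_n<M<\infty$.

The Hessian of $\kappa$ is bounded, so $\kappa$ is bounded on bounded subsets of $\Lambda$. By Fatou's lemma $\Lambda$ is closed, and so $\Lambda=\mathbb R^d$.

Let $\lambda_0$ maximize $\Delta\kappa(\lambda)-\varepsilon|\lambda|^2$, where $\Delta\kappa=\operatorname{tr}V$ is the Laplacian of $\kappa$. Let $\theta_0$ be the corresponding mean. At this point,
$$E_{\theta_0}|X-\theta_0|^4-(\operatorname{tr}V)^2-2\operatorname{tr}(V^2)=\Delta^2\kappa(\lambda_0)\le2\varepsilon d.$$
For small $\varepsilon$ we thus have $\operatorname{tr}V(\theta_0)\ge0.9M$ and $E_{\theta_0}|X-\theta_0|^4\le4M^2$.

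Since $e^{2\sqrt2}<17$, Lemma 3.1 shows that the $n$ largest eigenvalues of $V(\theta_0)$ (all of them, if there are fewer) have sum at most $17n\rho_n<0.34M$. In particular, $d>n$. The remaining eigenvalues are each at most $M/n$, and their sum exceeds $M/2$. Pass to the subfamily determined by their eigenvectors, and centre it at $\theta_0$. It satisfies the hypotheses of Lemma 3.3, and its minimax risk is at most $\rho_n$.

In this subfamily, $G(n/576)\le M/(4n)$ by Lemma 3.3(a), while $G(2d)\ge3M/(8n)$ by Lemma 3.2. Applying the first part of Lemma 3.2 along successive doublings of $r$ gives
$$\frac{M}{8n}\le4\rho_n\big\lceil\log_2(1152\,d/n)\big\rceil.$$
This is the second bound. The third follows from Lemma 3.3(b) when $n\ge n_0$, and from the second bound when $n<n_0$. ∎

## 4. FAMILIES IN WHICH THE MLE IS FAR FROM MINIMAX

Both constructions have finite support and are therefore regular. If the support lies in a proper affine subspace, we regard the family as one of lower dimension.

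The observation consists of blocks $X^{(1)},\dots,X^{(J)}$. Under the base measure $P_0$, the blocks are independent given a label $Z$, and $Z$ can be read from $X$. Under any natural parameter $\lambda$ they remain conditionally independent, and
$$P(Z=z)\propto e^{\Phi(z)},\qquad \Phi(z)=\log P_0(Z=z)+\log E_0[e^{\lambda\cdot X}\mid Z=z].$$
We drop additive constants from $\Phi$.

At $\lambda=0$, every block has variance of order one. However, a tilt that moves the mean of one block appreciably also raises $Z$, and this reduces the variances of all earlier blocks. Blocks whose means are negligible can be estimated by zero.

### *4.1 A Mixture of Binomial Vectors*

**THEOREM 4.1.** For every $J\ge1$ there is a finitely supported family, of dimension less than $4^{J+1}$, with $M\ge J/2$ and $\rho_n\le C\log(2n)/n$ for all $n$. Consequently, $Q(d,n)\ge c\log d/\log 2n$.

**Proof.** For integers $s$, put
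$$(r_s,m_s)=\begin{cases}(1+2^s,\ 1),&s\le0,\\ (2,\ (s+1)^2),&s\ge0.\end{cases}$$
Let $P_0(Z=z)\propto\exp(-4^z)$ for $1\le z\le J$. Block $j$ has $4^j$ coordinates. Given $Z=z$, all coordinates are independent, and each coordinate of block $j$ is $2^{-j}r_{z-j}$ times the average of $m_{z-j}$ independent fair signs.

Thus $|X^{(j)}|\le2$, and the modulus of any coordinate of block $J$ determines $Z$. Under $P_0$ the mean is zero, $P_0(Z=1)\ge1/2$, and $|X|^2\ge J$ when $Z=1$. Hence $M\ge J/2$.

*The label is concentrated.* Fix $\lambda$, and put $x_{ji}=2^{-j}\lambda_{ji}$ and $\psi=\log\cosh$. Then
$$\Phi(z)=-4^z+\sum_{j,i}m_{z-j}\,\psi(r_{z-j}x_{ji}/m_{z-j}).$$
Define
$$a_j=\sum_ix_{ji}\tanh x_{ji},\qquad B_z=2^{-z}\sum_{j>z}2^{-j}a_j.$$

Consider the change from $z$ to $z+1$. For $1\le r\le2$, the derivative of $\psi(rx)$ in $r$ lies between $x\tanh x$ and $2x\tanh x$. The blocks $j>z$ therefore add between $4^zB_z$ and $2\cdot4^zB_z$.

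The derivative of $m\psi(y/m)$ in $m$ lies in $[-\log2,0]$. The blocks $j\le z$ therefore subtract a nonnegative amount, which is at most $\sum_{s\ge0}4^{z-s}(2s+3)\log2<4^{z+1}$. Hence
$$B_z-7\le4^{-z}\{\Phi(z+1)-\Phi(z)\}\le2B_z-3.$$

Note that $B_{z+1}\le B_z/2$ and $B_J=0$. Let $z_*$ be the least $z\ge1$ with $B_z\le8$. The increments of $\Phi$ are at least 4 for $z<z_*$, and at most $-4$ for $z\ge z_*+3$. It follows that, uniformly in $\lambda$,
$$E\,4^{|Z-z_*|}\le C.\tag{4.1}$$

*Later blocks have small means.* Let $\nu(z)=E[X\mid Z=z]$. With $s=z-j$, its coordinates in block $j$ are $2^{-j}r_s\tanh(r_sx_{ji}/m_s)$. Therefore $|\nu^{(j)}(z)|^2\le16\cdot4^{-j}a_j$. For $j>z_*$ we have $a_j\le8\cdot2^{z_*+j}$, and so
$$|\theta^{(j)}|^2\le128\cdot2^{z_*-j}.\tag{4.2}$$
This bound holds trivially for $j\le z_*$ as well.

*Earlier blocks have small total variance.* For $1\le r\le2$, the function $r\tanh(rx/m)$ is 2-Lipschitz in $r$ and 1-Lipschitz in $\log m$. Hence $|\nu^{(j)}(z+1)-\nu^{(j)}(z)|$ is at most $2^{s+1}$ if $s<0$, and at most $2/(s+1)$ if $s\ge0$. These bounds are square summable in $s$, so $|\nu(z)-\nu(z_*)|\le C|z-z_*|$.

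The conditional variances in block $j$ sum to at most $4/m_{Z-j}$. By (4.1),
$$\sum_{j\le z_*}E|X^{(j)}-\theta^{(j)}|^2\le E\sum_{j\le z_*}\frac4{m_{Z-j}}+E|\nu(Z)-\nu(z_*)|^2\le C.\tag{4.3}$$

*The estimator.* Let $Z_1$ be the label of $X_1$, and put $\ell=\lceil\log_2n\rceil$. Estimate block $j$ by $\bar X^{(j)}$ if $j\le Z_1+\ell$, and by zero otherwise.

By (4.1) and (4.2), the blocks estimated by zero contribute at most $128\,E2^{z_*-Z_1-\ell}\le C/n$ to the risk. By (4.3), the retained blocks with $j\le z_*$ contribute at most $C/n$. Finally, $E[|\bar X^{(j)}-\theta^{(j)}|^2\mid X_1]\le16/n$. The retained blocks with $j>z_*$ thus contribute at most
$$(16/n)\,E(Z_1+\ell-z_*)_+\le C(1+\ell)/n.$$
This proves the bound on $\rho_n$.

For $d\ge16$, take $J=\lfloor\log_4d\rfloor-1$. For smaller $d$, use $Q\ge1$. ∎

### *4.2 A Construction for Every Sample Size*

Theorem 4.1 gives no growth when $d$ is a fixed power of $n$. To reach the threshold $n\log2n$, we need blocks whose means stay very small until the tilt is strong. They are supplied by the following lemma, proved in Section 6.3 by the usual random coding argument.

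**LEMMA 4.2.** Let $0<\eta<1$, and let $s\ge8/\eta$ be an even integer. Put $N=s^2$ and $D=\lceil8\eta^{-1}\log N\rceil$. There are unit vectors $y_1,\dots,y_N\in\mathbb R^D$, with $y_{N+1-i}=-y_i$, such that $|\sum_iq_iy_i|^2\le\eta$ for every probability vector $q$ with $\max_iq_i\le1/s$.

**THEOREM 4.3.** For every $n$ and every $J\ge7$ there is a finitely supported family, of dimension at most $(CJ)^Jn\log2n$, with $M\ge J/2$ and $\rho_n\le400/n$. Consequently, $Q(d,n)\ge c\log L/\log\log L$ whenever $L\ge16$.

**Proof.** Put $\eta=1/(nJ)$. For $1\le j\le J$, define $s_j$ and $h_j$ by
$$\log_2s_j=(4J)^j\lceil\log_2(8nJ)\rceil,\qquad h_j=2\log s_j.$$
Then $J\sum_{1\le i<j}h_i\le h_j/2$ and $J/s_j\le\eta$. Let $(y_{ji})_i$ be the list given by Lemma 4.2 for $s_j$. It has $e^{h_j}$ entries. The dimensions of the $J$ lists sum to at most $(CJ)^Jn\log2n$.

Set $h_0=0$, and let $P_0(Z=z)\propto e^{-h_z}$ for $0\le z\le J$. Given $Z=z$, block $j$ is

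- a uniform draw from list $j$, if $j>z$;
- 7 times such a draw, if $j=z$;
- 7 times the average of $J$ independent draws, if $j<z$.

The label is the last index $j$ with $|X^{(j)}|\ne1$, or zero if there is none. Under $P_0$ the mean is zero and $P_0(Z=0)\ge1/2$. Hence $M\ge J/2$.

Fix $\lambda$, and put $a_j=\max_i\lambda^{(j)}\cdot y_{ji}$. Let $\psi_j(u)$ be the logarithm of the average over $i$ of $\exp(u\lambda^{(j)}\cdot y_{ji})$. Let $\nu_j(u)$ be the mean of list $j$ under weights proportional to these exponentials. By the symmetry of the list,
$$\max(0,ua_j-h_j)\le\psi_j(u)\le ua_j\qquad(u\ge0).\tag{4.4}$$
With $\psi_0=0$, we have
$$\Phi(z)=-h_z+\sum_{j<z}J\psi_j(7/J)+\psi_z(7)+\sum_{j>z}\psi_j(1).$$

Let $z_*$ be the largest $j\ge1$ with $a_j\ge h_j/2$, or zero if there is none. If $j>z_*$ and $0\le u\le1$, each normalized weight in list $j$ is at most $e^{a_j-h_j}\le1/s_j$. Hence
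$$|\nu_j(u)|^2\le\eta\qquad(j>z_*,\ 0\le u\le1).\tag{4.5}$$
If $z<z_*$, then (4.4) gives
$$\Phi(z_*)-\Phi(z)\ge6a_{z_*}-2h_{z_*}-J\sum_{j<z_*}h_j\ge h_{z_*}/2.$$
Therefore $P(Z<z_*)\le\eta$.

Let $Y$ be obtained from $X$ by replacing all blocks $j>Z$ with zero. We estimate $\theta$ by the sample mean of $Y$. The bias in block $j$ is $-P(Z<j)\nu_j(1)$. Its squared norm is at most $\eta$, by (4.5) if $j>z_*$, and by the bound on $P(Z<z_*)$ otherwise. The total squared bias is thus at most $J\eta=1/n$.

For the variance, let $\beta$ have blocks $7\nu_j(7/J)$ for $j<z_*$, and zero blocks elsewhere. Given $Z=z\ge z_*$, the contribution of block $j$ to $E|Y-\beta|^2$ is

- at most $49/J$, if $j<z_*$;
- at most $49$, if $j\in\{z_*,z\}$;
- at most $49/J+49\eta$, if $z_*<j<z$, by (4.5);
- zero, if $j>z$.

These contributions sum to at most 196. The event $Z<z_*$ adds at most $196J\eta\le196$. The risk is therefore at most $393/n$.

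For large $L$, the dimension bound allows $J\ge c\log L/\log\log L$. For bounded $L\ge16$, use $Q\ge1$. ∎

## 5. DISCUSSION AND CONCLUSIONS

Theorems 3.4, 4.1 and 4.3 combine as follows.

**COROLLARY 5.1.** For unconstrained regular families under quadratic loss, along any sequence of pairs $(d,n)$:

**(a)** $Q(d,n)\to1$ if $d/n\to0$;

**(b)** $Q(d,n)$ is bounded if and only if $d/(n\log2n)$ is bounded;

**(c)** if $n$ is fixed and $d\to\infty$, then $Q(d,n)$ is of exact order $\log d$.

With one parameter, the inadmissibility of the constrained mle has a limited cost in the minimax sense. No estimator can reduce its maximum root mean squared error by more than one half. Theorem 2.1 also places the minimax risk between $H/4$ and $H$, without any search for a least favourable prior.

With several parameters, the sample mean is asymptotically minimax, uniformly over all regular families, as soon as $d=o(n)$. No condition on eigenvalues or higher moments is needed. When $d/(n\log2n)\to\infty$, it can lose an unbounded factor, even on a finite sample space and with no constraint to exploit. The factor is never more than logarithmic in $d$. Since the class of families is closed under invertible linear maps, these statements hold for every positive definite quadratic loss.

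Some questions remain. We have not found the exact order of $Q(d,n)$ when both arguments grow. For $d\ge n^{1+\varepsilon}$ with $\varepsilon>0$ fixed, our bounds differ by a factor of order at most $\log\log d$. The families of Section 4 were built for the purpose, and it would be useful to know whether standard dependent models behave in the same way. Finally, we have not treated the information-normalized loss of [17].

## 6. APPENDIX

### *6.1 Proof of Theorem 2.1 (Interior Maximum)*

We need a special case of the variation diminishing property of exponential families (see Brown, Johnstone and MacGibbon [5]).

**LEMMA 6.1.** In a centred one-parameter family, let $f$ be continuous and of polynomial growth, and suppose that $\{f<0\}$ is an interval, possibly empty. If $E_0f(X)=E_0Xf(X)=0$, then $E_\theta f(X)\ge0$ for all $\theta$. If the interval is unbounded, then $f(X)=0$ almost surely.

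**Proof.** If the interval is empty or the whole line, $E_0f=0$ forces $f(X)=0$ almost surely. If it is a half-line with end point $x_1$, then $(X-x_1)f(X)$ has constant sign and mean zero. Since $f(x_1)=0$, the same conclusion follows.

If the interval is $(x_1,x_2)$, let $\ell$ be the affine function that agrees with $e^{\lambda x}$ at $x_1$ and $x_2$. Then $E_0f(X)e^{\lambda X}=E_0f(X)\{e^{\lambda X}-\ell(X)\}\ge0$. ∎

Suppose that $F$ attains its maximum over $[a,b]$ at an interior point. Centre the family there, and rescale so that $F(0)=E_0T^2=1$. We must show that $H\ge1$. The plan is to bound $V$ from below by a parabola on a sufficiently long part of $[a,b]$.

*Step 1: a quadratic.* Define
$$s=-E_0T,\qquad k=-\frac{E_0XT^2}{2E_0XT},\qquad q(t)=t^2+2k(t+s)-1.$$
After reflecting if necessary, we may assume that $k\ge0$. The function $q(T)$ of $X$ satisfies the hypotheses of Lemma 6.1, so
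$$E_\theta q(T)\ge0\qquad(\theta\in\mathcal M).\tag{6.1}$$
Since $a,b\in\mathcal M$, the events $X<a$ and $X>b$ have positive probability. The last part of Lemma 6.1 then gives $q(a)\ge0$ and $q(b)\ge0$. Also, $-s\in(a,b)$ and $q(-s)=s^2-1<0$. Both roots of $q$ therefore lie in $[a,b]$:
$$a\le-k-D,\qquad b\ge-k+D,\qquad\text{where }D=\sqrt{1-s^2+(k-s)^2}.\tag{6.2}$$

*Step 2: bounds on $k$.* The condition $F'(0)=0$ reads $E_0XT^2/V(0)+2s=0$. Hence $k=sV(0)/E_0XT$, and $s\ge0$.

Put $g=E_0T(X-T)\ge0$. Then $E_0XT=1+g$, and $V(0)=1+2g+E_0(X-T)^2\ge1+2g+s^2$. Since $s^2\le1$, we obtain $k\ge s+s^3$. Thus
$$D^2\ge1-s^2+s^6\ge1-\frac2{3\sqrt3}>\frac9{16}.\tag{6.3}$$

Next, $\operatorname{Var}_\theta T\le1$ for all $\theta\in\mathcal M$. On $[a,b]$ this follows from $F\le1$. For $\theta>b$, stochastic monotonicity gives $\operatorname{Var}_\theta T\le E_\theta(b-T)^2\le F(b)$. The case $\theta<a$ is similar.

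In a regular family, $K(b,\theta)\to\infty$ as $\theta\uparrow\sup\mathcal M$. Chernoff's bound then gives $P_\theta(X\le b)\to0$. The same argument applies at the lower end, so $E_\theta T$ takes every value in $(a,b)$. Choose $\theta$ with $E_\theta T=-k$. By (6.1),
$$1\ge\operatorname{Var}_\theta T\ge1+k^2-2ks.$$
Therefore $k\le2s$.

*Step 3: a parabola below $V$.* Let $W=\min(X,b)$ and $w=E_0XW/V(0)$. Both $W-T$ and $X-W$ are nondecreasing in $X$. Hence $E_0XT/V(0)\le w\le1$, and $\gamma=kw$ satisfies $s\le\gamma\le k$.

Apply Lemma 6.1 to the convex function $E_0W+wX-W$. It gives
$$E_\theta W\le E_0W+w\theta\le-s+w\theta.$$
Since $|a|\ge k$ and $T-W=(a-X)_+$, we also have
$$X^2\ge T^2+2T(X-T)\ge T^2+2k(T-W)=q(T)+1-2k(s+W).$$
Taking expectations and using (6.1), we get $E_\theta X^2\ge1-2\gamma\theta$. That is,
$$V(\theta)\ge1+\gamma^2-(\theta+\gamma)^2.\tag{6.4}$$

*Step 4: the two points.* By (6.2) and (6.3), $-\gamma-a\ge D>3/4$. The function $u\mapsto\sqrt{1-s^2+u^2}-u$ is decreasing, and $0\le k-s\le s$. Therefore
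$$b+\gamma\ge D-(k-s)\ge1-s\ge1-\gamma.$$
Also, $b+\gamma\ge\gamma$. So the points $-\gamma-x$ and $-\gamma+y$ belong to $[a,b]$ whenever $0\le x\le3/4$ and $0\le y\le\max(\gamma,1-\gamma)$.

Now $K(t,\theta)=\int_t^\theta(u-t)V(u)^{-1}du$. Using (6.4) in (2.2), with $t=-\gamma$ and $y<1$, gives
$$H^2\ge(x+y)^4\Big(1-\frac{x^2}{1+\gamma^2}\Big)\Big(1-\frac{y^2}{1+\gamma^2}\Big).$$
There are three cases.

- If $\gamma\le0.29$, take $x=y=1/\sqrt2$. The right side is at least 1.
- If $0.29<\gamma\le0.43$, take $x=0.75$ and $y=0.57$. Since $1+\gamma^2>1.084$, the right side exceeds $1.02$.
- If $\gamma>0.43$, take $x=0.75$ and $y=0.5$. Since $1+\gamma^2>1.184$, the right side exceeds $1.01$.

In each case $H\ge1$. ∎

### *6.2 Proof of Lemma 3.3*

**(a)** Let $I(\mathbf X;U)\le r$. Take a second sample $(X_i')$ from $P_0$ and fair signs $\epsilon_1,\dots,\epsilon_n$, independent of each other and of $(\mathbf X,U)$. Put $W_i=\epsilon_i(X_i-X_i')$. By symmetry, $\epsilon$ and $W$ are independent. Hence
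$$I(\epsilon;U,W)=I(\epsilon;U\mid W)\le I(\epsilon,W;U)\le r.$$

Let $m=E[\epsilon\mid U,W]$. Apply (1.3) conditionally, with $f=m\cdot\epsilon$, and use $\log\cosh u\le u^2/2$. This gives $E|m|^2\le2r$. The matrix $\Sigma=E[mm^\top\mid W]$ lies between $0$ and $E[\epsilon\epsilon^\top\mid W]$, which is the identity. Thus $E\operatorname{tr}(\Sigma^2)\le E\operatorname{tr}\Sigma\le2r$.

Let $\Gamma$ be the Gram matrix of the $W_i$. Since $nE[\bar X\mid U]=E[\sum_im_iW_i\mid U]$,
$$n^2E|E[\bar X\mid U]|^2\le E\operatorname{tr}(\Gamma\Sigma)\le\{2r\,E\operatorname{tr}(\Gamma^2)\}^{1/2}.$$
Writing $V=V(0)$, we find from (3.1) that
$$E|W_1|^4=2E_0|X|^4+2(\operatorname{tr}V)^2+4\operatorname{tr}(V^2)\le14M^2,$$
$$E(W_1\cdot W_2)^2=4\operatorname{tr}(V^2)\le4M^2/n.$$
Hence $E\operatorname{tr}(\Gamma^2)\le18nM^2$, and (a) follows.

**(b)** We use the van Trees argument (Gill and Levit [11]), with the prior $\lambda\sim N(0,tI)$ and $tM=(\log n)/100$. The gradient in $\lambda$ of the joint log density is $\zeta=n(\bar X-\theta)-\lambda/t$, and $E|\zeta|^2\le nM+d/t$.

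Let $\delta$ have finite Bayes risk. Integrating first over $\lambda$ gives $E(\delta\cdot\zeta)=0$. By the convexity of $\kappa$,
$$E\{(\delta-\theta)\cdot\zeta\}=E(\lambda\cdot\theta)/t\ge E\kappa(\lambda)/t.$$
The Cauchy–Schwarz inequality now gives
$$\rho_n\ge\frac{\{E\kappa(\lambda)/t\}^2}{nM+d/t}.\tag{6.5}$$

We bound $E\kappa(\lambda)$ by the second moment method. Let $B=\{x:M/4\le|x|^2\le32M\}$ and $p=P_0(B)$. From (3.1), $M/2\le M/4+32Mp+M/8$. Hence $p\ge1/256$. Put
$$f(\lambda)=\int_Be^{\lambda\cdot x-t|x|^2/2}P_0(dx).$$
Then $Ef(\lambda)=p$. For independent $X,X'$ with law $P_0$,
$$\operatorname{Var}f(\lambda)=E\big[e^{tX\cdot X'}-1;\ X,X'\in B\big]\le te^{32tM}E|X\cdot X'|\le\frac{tMe^{32tM}}{\sqrt n}.$$
The last expression equals $n^{-0.18}(\log n)/100$, which tends to zero.

For $n\ge n_0$, Chebyshev's inequality therefore gives $f(\lambda)\ge p/2$ with probability at least $1/2$. On this event, after enlarging $n_0$,
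$$\kappa(\lambda)\ge tM/8-\log512\ge tM/16.$$
Since $\kappa\ge0$ everywhere, $E\kappa(\lambda)\ge tM/32$. Substituting in (6.5) yields
$$\frac Mn\le1024\Big(1+\frac{100\,d}{n\log n}\Big)\rho_n.\qquad∎$$

### *6.3 Proof of Lemma 4.2*

Choose $y_1,\dots,y_{N/2}$ independently and uniformly from $\{\pm D^{-1/2}\}^D$, and complete the list by symmetry. The allowed vectors $q$ are mixtures of uniform distributions on sets of $s$ indices. It therefore suffices to consider averages over such sets.

Fix a set of $s$ indices. The coordinates of its average are $\xi_l/(s\sqrt D)$, where the $\xi_l$ are independent and each is a sum of at most $s$ independent fair signs. For a standard normal variable $g$,
$$Ee^{\xi_l^2/(4s)}=Ee^{g\xi_l/\sqrt{2s}}\le Ee^{g^2/4}=\sqrt2.$$
So the squared norm of the average exceeds $\eta$ with probability at most $2^{D/2}e^{-\eta Ds/4}$. Since $\eta Ds/8\ge D$ and $\eta Ds/8\ge s\log N$, this probability is less than $N^{-s}$. A union bound over the sets completes the proof. ∎
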